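# Sparsely-changing Markov Random Fields on Arbitrary Graphs: $\ell_0$ Inference by One Minimum Cut, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Fattahi and Gómez estimate a time-varying Markov random field (MRF) by minimizing the number of nonzero parameters and parameter changes over an $\ell_\infty$ ball of radius $\lambda$ around a plug-in estimate. Their algorithm uses the fact that time is a path. When the models are indexed by a general graph, as in spatial data, the problem is NP-hard.

We show that this hardness disappears when the radius is doubled. On every graph, one minimum cut per coordinate returns a point within $2\lambda$ whose objective is at most the exact optimum at radius $\lambda$. Such points can be computed for all regularization weights together in almost linear time. The factor two is optimal: every smaller factor is NP-hard under the Unique Games Conjecture, and every factor below $3/2$ is NP-hard without it. Hence, among estimators that are never more complex than the truth, the best worst-case error is $2\lambda$, while under the conjecture the best error in polynomial time is exactly $3\lambda$. Counting changes entry by entry is essential. If a change in any of the $p$ parameters is counted only once, the threshold becomes $\Theta(\sqrt p)$.

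## 1 Introduction

The dependence structure of a large system often varies with location as well as time. Gene networks differ between regions of a tissue and between branches of a cell lineage. Such data can be modeled by an *index graph* $H=(V,E)$ with $n$ sites and $m$ edges. Each site $v$ carries an MRF with canonical parameter $\theta_v^*\in\mathbb R^p$. These parameters are sparse, and adjacent sites differ in few entries.

Fattahi and Gómez [1] proposed an alternative to regularized maximum likelihood for the case where $H$ is a path of $T$ time periods. An approximate backward mapping turns the empirical moments at site $v$ into a rough estimate $y_v$ of $\theta_v^*$. One then finds the simplest parameters compatible with these estimates:

$$
\mathrm{OPT}(\lambda)=\min\{f_\gamma(\theta):\ \|\theta-y\|_\infty\le\lambda\},\tag{1}
$$

$$
f_\gamma(\theta)=(1-\gamma)\sum_{v\in V}\|\theta_v\|_0+\gamma\sum_{uv\in E}\|\theta_u-\theta_v\|_0 .
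$$

Their statistical analysis uses two properties of the solution. It is close to $y$, and its objective is no larger than that of $\theta^*$. The second property is what excludes spurious edges and changes. Convex relaxations and constant-factor approximations of the objective do not guarantee it.

In this work we keep the second property exactly, on every index graph, and determine how much of the first must be given up.

**Notations.** The norm $\|\cdot\|_\infty$ is the maximum over all sites and coordinates, and $\|\cdot\|_0$ counts nonzero entries. A function on the vertices of a graph *cuts* an edge if it differs at the two endpoints. The symbols $\lesssim$ and $\asymp$ hide constants. Arithmetic operations on the entries of $y$, including rounding, have unit cost. Proofs are in the appendix.

### 1.1 Warm-up: Hardness beyond Paths

In our reductions, an edge of integer weight $w$ stands for $w$ two-edge paths whose middle vertices copy the $y$-value of one endpoint. This replacement preserves the minimum number of changes at every radius.

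**Example 1.** *Let $p=\gamma=\lambda=1$. Take a graph with three terminals $s_{-1},s_0,s_1$, and set $y=0$ on all its vertices. Attach to $s_j$ two new vertices with $y$-values $j-1$ and $j+1$, using edges heavier than the whole original graph. A feasible vector that cuts no heavy edge has $\theta_{s_j}=j$. The other original vertices may take any of the values $-1,0,1$. Thus $\mathrm{OPT}(1)$ is the minimum number of edges separating the three terminals from one another, which is NP-hard to compute [4].*

## 2 Proposed Approach

We allow the output to leave the ball in (1), but compare it with the exact optimum.

**Definition 1.** A vector $\widehat\theta$ is a *$c$-solution* of (1) if
$$
\|\widehat\theta-y\|_\infty\le c\lambda\qquad\text{and}\qquad f_\gamma(\widehat\theta)\le \mathrm{OPT}(\lambda).
$$

**Theorem 1 (Computational complexity).** *For every index graph and every $\gamma\in(0,1]$, a $2$-solution can be found with one minimum $s$–$t$ cut per coordinate. A family containing a $2$-solution for every $\gamma\in(0,1]$ can be computed in $p(m+n)^{1+o(1)}$ time and stored in $O(pn)$ memory. On forests, the time is $O(pn)$ for one value of $\gamma$ and $O(pn\log n)$ for all values.*

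For comparison, the algorithms of [1, 2] solve (1) on paths at radius $\lambda$. They take $O(pT^2)$ time for one value of $\gamma$ and $O(pT^3)$ for all values.

**Theorem 2 (Optimality of the factor two).** *Fix a rational $\gamma\in(0,1]$ and $1\le c<2$. Under the Unique Games Conjecture, it is NP-hard to distinguish*
$$
\mathrm{OPT}(\lambda)\le K\qquad\text{from}\qquad \mathrm{OPT}(c\lambda)>K,
$$
*even for $p=1$. In particular, it is NP-hard to compute a $c$-solution. For $c<3/2$, the conjecture is not needed.*

**Example 1 (continued).** *At any radius below $3/2$, the heavy edges still force distinct values on the terminals. At radius $2$, our algorithm gives $s_{-1}$ and $s_0$ the value $0$ and gives $s_1$ the value $2$. It then computes an ordinary minimum cut, which costs no more than the three-terminal cut.*

The two theorems also settle the approximability of best uniform approximation under an $\ell_0$ budget.

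**Corollary 1.** *The problem $\min\{\|\theta-y\|_\infty: f_\gamma(\theta)\le K\}$ has a polynomial-time $2$-approximation that respects the budget exactly. Under the Unique Games Conjecture, every smaller factor is NP-hard.*

We next give the statistical meaning of Definition 1. Let $\mathrm{FP}_0$ and $\mathrm{FN}_0$ count the spurious and missed nonzero entries of $\widehat\theta$ relative to $\theta^*$. Let $\mathrm{FP}_1$ and $\mathrm{FN}_1$ count the spurious and missed entrywise changes along $E$.

**Theorem 3 (Estimation error and sparsistency).** *Suppose that $0<\gamma<1$ and $\|y-\theta^*\|_\infty\le\lambda$. Every $c$-solution satisfies:*

- *(Estimation error) $\|\widehat\theta-\theta^*\|_\infty\le(1+c)\lambda$.*
- *(No overfitting) $(1-\gamma)\mathrm{FP}_0+\gamma \mathrm{FP}_1\le(1-\gamma)\mathrm{FN}_0+\gamma \mathrm{FN}_1$.*
- *(Sparsistency) Missed entries have magnitude at most $(1+c)\lambda$, and missed changes at most $2(1+c)\lambda$. If $\theta^*$ has no nonzero entries or changes this small, both supports are recovered exactly.*

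*Conversely, a vector with the first two properties for every $\theta^*$ within $\lambda$ of $y$ is a $c$-solution.*

An estimator that never overfits cannot have worst-case error below $2\lambda$. Indeed, with one scalar observation $y=\lambda$, it must return $0$, although $\theta^*=2\lambda$ is possible. Solving (1) attains $2\lambda$. Theorems 1–3 show that the corresponding polynomial-time bound is exactly $3\lambda$, assuming the conjecture and $\mathrm P\ne\mathrm{NP}$.

Finally, one could count an edge of $H$ once whenever its two models differ, as is customary in change-point analysis. This replaces $f_\gamma$ by the *blockwise* objective $|\{uv\in E:\theta_u\ne\theta_v\}|$.

**Theorem 4 (Blockwise changes).** *There is an absolute constant $a>0$ such that the following holds for the blockwise objective and every fixed $p$. An $80\sqrt p$-solution can be found in polynomial time with probability at least $1/2$. Finding a $c$-solution is NP-hard whenever $1\le c\le a\sqrt p$.*

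## 3 Related Works

**Inference of varying MRFs.** The use of approximate backward mappings goes back to Yang, Lozano and Ravikumar [5]. Formulation (1) is from [1], and the forward direction of Theorem 3 adapts its argument. The solution path on time series was studied in [2]. The extension to spatially-varying Gaussian MRFs in [3] uses convex penalties.

**Sparsity-promoting optimization.** Each coordinate of (1) is a Potts model with interval constraints. Expansion moves [6] and linear programming [7] approximate Potts objectives within a factor of two. Fan and Guan [8] show that approximate minimization suffices for squared-error guarantees. Closest in spirit to Theorem 1 is the result of Lang, Sontag and Vijayaraghavan [9], who show that expansion moves find a global optimum after a perturbation of the edge weights. Here the objective is unchanged.

Our algorithm uses three classical tools: minimum cuts for binary labeling [10], reordering labels to obtain submodularity [11], and nested parametric cuts [12, 13]. The new observation is that doubling the radius makes them apply to (1).

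**Hardness of labeling problems.** Manokaran, Naor, Raghavendra and Schwartz [14] convert linear programming gaps into Unique Games hardness; see also [15]. We adapt their method to two different radii, using an influence argument in the style of [16]. The main new step is Proposition 2, which shows that a gap survives every enlargement of the radius by a factor below two. Its proof ends with the three-terminal configuration of [17].

## 4 Spatially-varying GMRFs

Suppose that each site provides $N$ independent samples from a $d$-dimensional Gaussian MRF (GMRF) $\mathcal N(0,\Sigma_v)$. Its canonical parameter is $\Theta_v^*=\Sigma_v^{-1}$.

We impose Assumptions 1 and 2 of [1]. The absolute row sums of $\Theta_v^*$ and the entries of $\Sigma_v$ are bounded by constants, and $\max_i\sum_j|\Sigma_{v;ij}|^\varrho\le s$ for some $\varrho\in[0,1)$. Let $y_v$ be the inverse of the sample covariance matrix after soft-thresholding its off-diagonal entries at a suitable level $\nu\asymp\sqrt{\tau\log d/N}$.

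The proof of [1, Theorem 3] shows that, for $\tau>2$ and $N\gtrsim s^{2/(1-\varrho)}\tau\log d$, the entrywise error of $y_v$ is $O(\sqrt{\tau\log d/N})$ with probability at least $1-4d^{2-\tau}$. Taking $\tau\log d=3\log(dn)$ and a union bound gives the following.

**Corollary 2.** *Let $N\gtrsim s^{2/(1-\varrho)}\log(dn)$ and $\lambda\asymp\sqrt{\log(dn)/N}$, with sufficiently large constants. On any index graph, with probability at least $1-4/(dn)$, the estimator of Theorem 1 satisfies the conclusions of Theorem 3 with $c=2$, simultaneously for all $\gamma\in(0,1)$.*

The error bound and the bound on spurious discoveries require no minimum signal strength.

## 5 Solution Method

Problem (1) separates over coordinates, so let $p=1$. Put $k_v=\lfloor y_v/(2\lambda)\rfloor$. The *candidates* of site $v$ are $2\lambda k_v$ and $2\lambda(k_v+1)$. Both lie within $2\lambda$ of $y_v$.

**Lemma 1.** *Some choice of one candidate per site has objective at most $\mathrm{OPT}(\lambda)$.*

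### 5.1 A Fixed Regularization Weight

Encoding the choice as "round down or round up" does not give a submodular problem. Encoding it by parity does. Each site has one *even* candidate, which is an even multiple of $2\lambda$, and one *odd* candidate. Let $x_v=1$ if $v$ takes its even candidate, and $x_v=0$ otherwise.

**Lemma 2.** *For every edge $uv$, the indicator of $\theta_u\ne\theta_v$ equals*

$$
\begin{cases}
|x_u-x_v| & \text{if } u,v \text{ share both candidates},\\
\tfrac12|x_u-x_v|+1-\tfrac12(x_u+x_v) & \text{if they share only the even one},\\
\tfrac12|x_u-x_v|+\tfrac12(x_u+x_v) & \text{if they share only the odd one},\\
1 & \text{if they share neither.}
\end{cases}
$$

*The number of nonzero entries is $n-\sum_{v\in Z}x_v$, where $Z$ is the set of sites having $0$ as a candidate.*

The objective is therefore an affine function of $x$ plus a nonnegative combination of the terms $|x_u-x_v|$. Up to a constant, this is the capacity of an $s$–$t$ cut.

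> **Algorithm 1.** For each coordinate:
> 1. Compute the even and odd candidates of every site.
> 2. Minimize the objective given by Lemma 2 with one minimum cut.
> 3. Return the even candidate where $x_v=1$ and the odd candidate elsewhere.

### 5.2 All Regularization Weights

Let $S=\{v:x_v=1\}$ and $\beta=(1-\gamma)/\gamma$. The objective divided by $\gamma$ is
$$
F_\beta(S)=F_0(S)+\beta\,(n-|S\cap Z|),
$$
where $F_0$ counts changes. By Lemma 2, $F_\beta$ is submodular, so it has a smallest minimizer $S_\beta$.

**Proposition 1.** *If $\beta<\beta'$, then $S_\beta\subseteq S_{\beta'}$.*

Thus each entry of the estimate switches at most once along the whole regularization path.

## 6 Optimality of the Factor Two

Fix $c<2$, choose an integer $q\ge4$ with $cq<2q-2$, and set $\lambda=q/2$. An integer *label* $a$ represents the value $a+q/2$. It is feasible for an observation $y$ exactly when $y-q\le a\le y$.

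Let $\mathcal X$ be the countable set of pairs $\xi=(\mu,y)$, where $y\in\mathbb Z$ and $\mu$ is a probability vector on $\{y-q,\dots,y\}$ with dyadic rational entries. These pairs are the fractional assignments at radius $\lambda$. Write $\mathrm{dist}(\xi,\xi')$ for the total variation distance between their measures.

**Definition 2.** A partition of a subset of $\mathcal X$ is *narrow* if the $y$-values within each block differ by at most $cq$. Write $\xi\sim\xi'$ if the two points share a block. A random partition is *nonexpansive* if $\mathbb P(\xi\not\sim\xi')\le\mathrm{dist}(\xi,\xi')$ for all $\xi,\xi'$.

A nonexpansive random narrow partition would round fractional assignments to radius $c\lambda$ with no loss in the objective.

**Proposition 2.** *There is no nonexpansive random narrow partition of $\mathcal X$.*

The idea is that separation propagates. Narrowness keeps distant labels apart. Lossless rounding must then keep slightly closer labels apart as well, and eventually it must separate three consecutive labels, which is impossible.

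To obtain hardness, we use the **Unique Games Conjecture** [18]. It asserts that for every $\eta>0$ there is an $R$ for which the following problem is NP-hard. The input is a graph on a vertex set $U$, with a permutation $\pi$ of $[R]$ on each oriented edge $(u,u')$. A labeling $\sigma:U\to[R]$ satisfies that edge if $\pi(\sigma(u))=\sigma(u')$. One must distinguish YES instances, where some labeling satisfies a $1-\eta$ fraction of the edges, from NO instances, where none satisfies more than an $\eta$ fraction.

**Lemma 3.** *Fix $\Omega=\{0,1\}^h$ and positive rationals $\Lambda,\varepsilon$. For sufficiently small $\eta$, a Unique Games instance can be transformed in polynomial time into a weighted graph $J$ on $U\times\Omega^R$ with the following properties. Here $u$ is a random endpoint of a random edge, and $x$ is uniform on $\Omega^R$.*

- *In the YES case, for some $\sigma$, the map $(u,x)\mapsto x_{\sigma(u)}$ cuts weight at most $\varepsilon$.*
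- *In the NO case, every $\{0,1\}$-valued function $g$ cutting weight at most $\Lambda$ satisfies $\mathbb E_u\mathrm{Var}_x\,g(u,x)\le\varepsilon$.*

## 7 Conclusion

The $\ell_0$ approach of [1] extends from time series to arbitrary index graphs in almost linear time. The objective needs no relaxation, and the error bound grows only from $2\lambda$ to $3\lambda$. Our lower bounds concern worst-case inputs $y$, and for $3/2\le c<2$ they rely on the Unique Games Conjecture. Removing the conjecture, and finding the threshold under random noise, remain open.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2 and Proposition 1

*Lemma 1.* Define $\mathrm{rd}(t)=2\lambda\lfloor(t+\lambda)/(2\lambda)\rfloor$. If $|t-y_v|\le\lambda$, then $t+\lambda\in[y_v,y_v+2\lambda]$, so $\mathrm{rd}(t)$ is a candidate of $v$. Apply $\mathrm{rd}$ to every entry of an optimal solution of (1). Equal entries stay equal and zeros stay zero, so the objective does not increase. $\square$

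*Lemma 2.* The two values agree exactly when both sites choose a shared candidate. If only the even candidate is shared, the indicator is $1-x_ux_v$. If only the odd one is shared, it is $1-(1-x_u)(1-x_v)$. Now substitute $2x_ux_v=x_u+x_v-|x_u-x_v|$. The other two cases are immediate. The last claim holds because $0$ is an even multiple of $2\lambda$. $\square$

*Proposition 1.* Write $S=S_\beta$ and $S'=S_{\beta'}$. Submodularity of $F_0$ gives
$$
[F_\beta(S\cap S')-F_\beta(S)]+[F_{\beta'}(S\cup S')-F_{\beta'}(S')]\le-(\beta'-\beta)\,|(S\setminus S')\cap Z|\le0 .
$$
Both brackets are nonnegative, so both vanish. Hence $S\cap S'$ minimizes $F_\beta$, and minimality of $S$ gives $S\subseteq S'$. $\square$

### A.2 Proof of Theorem 1

Lemmas 1 and 2 show that Algorithm 1 returns a $2$-solution. On a forest, the binary problem is solved in $O(n)$ time by dynamic programming from the leaves.

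For the full path, note that $F_0$ takes integer values in $[0,m]$. The minimizers of $F_\beta$ can therefore change only at ratios $i/j$ with $0\le i\le m$ and $1\le j\le n$. Distinct ratios differ by at least $1/n^2$. Thus the grid
$$
\mathcal B=\{k/(2n^2):1\le k\le2n^2(m+1)\}
$$
meets every open interval between consecutive ratios, as well as $(m,\infty)$. A minimizer on such an interval remains one at its endpoints. So $\{S_\beta:\beta\in\mathcal B\}$ contains a minimizer for every $\beta\ge0$. On $\mathcal B$, adding $|S|/(4n^3)$ to the objective selects the smallest minimizer.

Compute $S_\beta$ at the median of $\mathcal B$. By Proposition 1, the sites outside $S_\beta$ are decided for all smaller weights, and those inside are decided for all larger weights. Recurse on the two halves, turning edges to decided sites into affine terms and discarding empty subproblems.

There are $O(\log n)$ levels. The subproblems at one level live on disjoint induced subgraphs, so together they form one cut problem of size $O(m+n)$. After scaling, its capacities are polynomially bounded integers. Such a problem can be solved in $(m+n)^{1+o(1)}$ time [19], and in $O(n)$ time on a forest.

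Store for each site the first grid point, if any, at which it enters $S_\beta$. One sweep computes the objective lines of the at most $n+1$ nested sets. Their lower envelope identifies a minimizer for each $\beta$. $\square$

### A.3 Proof of Proposition 2

Suppose such a random partition exists. Points with the same measure almost surely share a block. Since $\mathcal X$ is countable, we may regard the partition as one of the dyadic measures whose support has diameter at most $q$.

Call a chain $(\mu_0,\dots,\mu_k)$ *tight* if $\mu_0\not\sim\mu_k$ almost surely and $\sum_j\mathrm{dist}(\mu_{j-1},\mu_j)=1$. The number of separated consecutive pairs is then at least one and has expectation at most one. Therefore:

$$
\text{almost surely, a tight chain has exactly one separated consecutive pair.}\tag{2}
$$

In particular, the middle point of a tight three-point chain shares a block with one of its ends.

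**Lemma 4.** *Let $A,B,C,D$ be point masses at four distinct labels spanning at most $q$. For dyadic $s,t\in[0,1]$, put*
$$
P(s)=sA+(1-s)B,\qquad Q(t)=tD+(1-t)C .
$$
*Suppose that almost surely $P(s)\not\sim D$ and $A\not\sim Q(t)$ for all $s,t$. Then almost surely $P(s)\not\sim Q(t)$ for all $s,t$.*

*Proof.* Since $A=P(1)$, we have $A\not\sim D$. First let $s,t$ be positive multiples of a fixed $2^{-k}$. We use downward induction on $s+t$.

*Case $s+t\ge1$.* Let $X=sA+(1-s)D$. The chains
$$
(P(s),X,D),\qquad(A,X,D),\qquad(A,X,Q(t))
$$
are tight, each with steps $1-s$ and $s$. On the event $P(s)\sim Q(t)$, the blocks of $A$, $D$ and $P(s)$ are distinct. By (2), the block of $X$ belongs to each of the three pairs of these blocks, which is impossible. So the event has probability zero.

*Case $w:=s+t<1$.* By induction, almost surely
$$
P(w)\not\sim Q(t),\qquad P(s)\not\sim Q(w),\qquad P(w)\not\sim Q(w).\tag{3}
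$$
Put
$$
X=sA+tD+(1-w)B,\qquad Y=sA+tD+(1-w)C .
$$
Consider the event $P(s)\sim Q(t)$. On it, (3) gives $P(w)\not\sim P(s)$ and $Q(w)\not\sim Q(t)$.

The chains $(P(s),X,D)$ and $(P(w),X,D)$ are tight, with steps $t$ and $1-t$. Since $X$ cannot share a block with both $P(s)$ and $P(w)$, we get $X\sim D$.

Likewise, $(A,Y,Q(t))$ and $(A,Y,Q(w))$ are tight, with steps $1-s$ and $s$. Hence $Y\sim A$.

Finally, $(P(w),X,Y,Q(w))$ has steps $t$, $1-w$ and $s$, and is tight by (3). But $P(w)\not\sim X$ because $X\sim D$, and $X\not\sim Y$ because $D\not\sim A$. By (2), the event has probability zero.

For general $s,t$ and positive dyadic $s',t'$, nonexpansiveness now gives
$$
\mathbb P(P(s)\sim Q(t))\le|s-s'|+|t-t'|.
$$
Letting $(s',t')\to(s,t)$ covers $s=0$ and $t=0$. $\square$

Let $I_a$ denote the dyadic measures on $\{a,a+1\}$. Call a pair $a<b$ *separated* if almost surely no block meets both $I_{a-1}$ and $I_b$.

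Every pair with $b-a=q-2$ is separated. Indeed, measures in $I_{a-1}$ occur in $\mathcal X$ with $y=a$, and measures in $I_b$ occur with $y=b+q$. These values differ by $2q-2>cq$.

If $1\le b-a<q-2$ and both $(a-1,b)$ and $(a,b+1)$ are separated, apply Lemma 4 with $A,B,C,D$ at the labels $a-1,a,b,b+1$. It shows that $(a,b)$ is separated. By downward induction, all pairs with $1\le b-a\le q-2$ are separated.

In particular, the point masses $\delta_0,\delta_1,\delta_2$ almost surely lie in distinct blocks. By (2), each midpoint $(\delta_i+\delta_j)/2$ lies in the block of $\delta_i$ or $\delta_j$. The three midpoints cannot all share a block, so at least two of their three pairs are split. Their pairwise distances are $1/2$, so the expected number of split pairs is at most $3/2$. This is a contradiction. $\square$

### A.4 Proof of Lemma 3

Let $(u,u')$ be a random edge with a random orientation, inverting $\pi$ when the orientation is reversed. Define $x^\pi$ by $(x^\pi)_{\pi(j)}=x_j$.

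For a function $g$, write $g_u=g(u,\cdot)$. The *influence* of one of the $hR$ bits of $x$ is the probability that flipping it changes $g_u$. Let $I(g_u)$ be the sum of these influences. Define the edges and weights of $J$ so that $g$ cuts weight
$$
\alpha\,\mathbb E_u I(g_u)+W\,\mathbb P\big(g_u(x)\ne g_{u'}(x^\pi)\big).\tag{4}
$$

We use the Kahn–Kalai–Linial theorem in the following form [20, §9.6]. There is an absolute constant $C_0$ such that every nonconstant Boolean function $g$ on a uniform Boolean cube has a bit of influence at least $\exp(-C_0I(g)/\mathrm{Var}\,g)$. Set
$$
\alpha=\frac{\varepsilon}{2h},\qquad I_*=\frac{2\Lambda}{\alpha\varepsilon},\qquad \tau=e^{-2C_0I_*/\varepsilon},\qquad W=\Big\lceil\frac{8\Lambda}{\tau\varepsilon}\Big\rceil,
$$
and take $\eta<\min\{\varepsilon/(2W),\ (\varepsilon/2)(\tau/(2I_*))^2\}$.

In the YES case, take a labeling $\sigma$ satisfying a $1-\eta$ fraction of the edges. For $g(u,x)=x_{\sigma(u)}$, expression (4) is at most $\alpha h+W\eta\le\varepsilon$.

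In the NO case, suppose a Boolean $g$ cuts weight at most $\Lambda$ but has $\mathbb E_u\mathrm{Var}\,g_u>\varepsilon$. Variances are at most $1/4$, so $\mathrm{Var}\,g_u\ge\varepsilon/2$ with probability at least $2\varepsilon$. By Markov's inequality, each of the events
$$
I(g_u)>I_*,\qquad I(g_{u'})>I_*,\qquad \mathbb P_x\big(g_u(x)\ne g_{u'}(x^\pi)\big)>\tau/4
$$
has probability at most $\varepsilon/2$. So at least an $\varepsilon/2$ fraction of oriented edges satisfy the variance bound and avoid all three events.

On such an edge, $g_u$ has a bit of influence at least $\tau$. The corresponding bit of $g_{u'}$ has influence at least $\tau/2$. Label each vertex independently by a random coordinate among those containing a bit of influence at least $\tau/2$, or arbitrarily if there is none. Both ends of the edge have at most $2I_*/\tau$ choices. The expected satisfied fraction is therefore at least $(\varepsilon/2)(\tau/(2I_*))^2>\eta$, a contradiction. $\square$

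### A.5 Proof of Theorem 2

It suffices to treat $\gamma=1$. For other $\gamma$, shift $y$ so that all its entries exceed $c\lambda$. The sparsity term is then the constant $(1-\gamma)n$ at both radii.

For $c<3/2$, use Example 1. If no heavy edge is cut and two terminals have the same value, that value is within $c$ of two observations differing by at least $3$. This is impossible. So $\mathrm{OPT}(c)=\mathrm{OPT}(1)$, which is NP-hard to compute.

Now let $c<2$.

**A finite gap instance.** The narrow partitions of $\mathcal X$ form a compact subset of $\{0,1\}^{\mathcal X\times\mathcal X}$, and each event $\{\xi\not\sim\xi'\}$ is both open and closed. Suppose every finite subset had a nonexpansive random narrow partition. Extending these by singletons and taking a weak limit would contradict Proposition 2. So some finite set $\mathcal X_0$, of size $M$, has none.

The convex hull of the cut vectors of narrow partitions of $\mathcal X_0$ is thus disjoint from $\{z:z\le\mathrm{dist}\}$. Separating these rational polyhedra and scaling gives nonnegative integers $w_{\xi\xi'}$ such that every narrow partition satisfies
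$$
\sum w_{\xi\xi'}\mathbf 1\{\xi\not\sim\xi'\}\ge L+3,\qquad\text{where } L:=\sum w_{\xi\xi'}\,\mathrm{dist}(\xi,\xi').\tag{5}
$$
The sums are over unordered pairs. All these objects depend only on $c$.

**The reduction.** Choose $h\ge1$ so that all probabilities in $\mathcal X_0$ are multiples of $2^{-h}$. For $\xi=(\mu,y)$, fix a map $\phi_\xi:\Omega\to\mathbb Z$ that sends the uniform distribution to $\mu$. For each pair $\xi,\xi'$, matching as many equal labels as possible gives a permutation $\kappa$ of $\Omega$ with
$$
\mathbb P_\omega\big(\phi_\xi(\omega)\ne\phi_{\xi'}(\kappa\omega)\big)=\mathrm{dist}(\xi,\xi').
$$

Apply Lemma 3 with $\Lambda=L+2$ and with $\varepsilon$ so small that $M\varepsilon\le1$ and $2M\varepsilon\sum w_{\xi\xi'}<1$. Take one copy of $J$ for each $\xi=(\mu,y)\in\mathcal X_0$, and give all its vertices the observation $y$.

For each pair $\xi,\xi'$, join $(\xi,u,x)$ to $(\xi',u,\kappa x)$, where $\kappa$ acts on every coordinate. Give this *cross edge* the weight $w_{\xi\xi'}\,\mathbb P(u)\,|\Omega|^{-R}$.

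**YES case.** Set $\theta(\xi,u,x)=\phi_\xi(x_{\sigma(u)})+q/2$. This vector is within $\lambda$ of the observations. It cuts cross edges of total weight $L$, and weight at most $\varepsilon$ inside each copy. Hence $\mathrm{OPT}(\lambda)\le L+1$.

**NO case.** Suppose that $\theta$ is within $c\lambda$ and cuts weight at most $L+2$. Replace each value $t$ by $y_t+c\lambda$, where $y_t$ is the smallest observation that is at least $t-c\lambda$. This preserves feasibility and cuts no new edge. So we may assume that $\theta$ takes at most $M$ values.

Let $t_\xi(u)$ be a most frequent value of $\theta(\xi,u,\cdot)$, and let $e_\xi(u)$ be the fraction of points with another value. For a probability vector $(r_t)$, we have $1-\max_tr_t\le\sum_tr_t(1-r_t)$. Applying Lemma 3 to the indicator of each value gives $\mathbb E_ue_\xi(u)\le M\varepsilon$.

For every $u$, the level sets of $\xi\mapsto t_\xi(u)$ form a narrow partition, because $2c\lambda=cq$. By (5), the cut weight of the cross edges is at least
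$$
\mathbb E_u\sum w_{\xi\xi'}\big(\mathbf 1\{t_\xi(u)\ne t_{\xi'}(u)\}-e_\xi(u)-e_{\xi'}(u)\big)\ \ge\ L+3-2M\varepsilon\sum w_{\xi\xi'}\ >\ L+2 .
$$
This contradiction proves $\mathrm{OPT}(c\lambda)>L+2$.

All weights are bounded by a constant and have a polynomially bounded common denominator. Scaling them and applying the replacement of Section 1.1 gives an unweighted graph of polynomial size. $\square$

### A.6 Proofs of Corollary 1 and Theorem 3

*Corollary 1.* In each coordinate of a vector within the budget, move every nonzero level set to the midpoint of the range of its observations. Neither the objective nor the distance to $y$ increases. Hence the optimal radius $\lambda^*$ is one of the polynomially many numbers $|y_{v;i}|$ or $|y_{u;i}-y_{v;i}|/2$.

If $y$ meets the budget, return it. Otherwise, run Algorithm 1 at each positive candidate radius and return the closest output that meets the budget. The run at $\lambda^*$ meets it and has error at most $2\lambda^*$. The lower bound is Theorem 2. $\square$

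*Theorem 3.* The error bound is the triangle inequality, and it implies the bounds on missed entries and changes. Since $\theta^*$ is feasible in (1),
$$
(1-\gamma)(\mathrm{FP}_0-\mathrm{FN}_0)+\gamma(\mathrm{FP}_1-\mathrm{FN}_1)=f_\gamma(\widehat\theta)-f_\gamma(\theta^*)\le0 .
$$
This is the second claim. If nothing is missed, it forces $\mathrm{FP}_0=\mathrm{FP}_1=0$.

For the converse, taking $\theta^*$ optimal in (1) gives $f_\gamma(\widehat\theta)\le\mathrm{OPT}(\lambda)$. Taking $\theta^*=y-\lambda\,\mathrm{sign}(\widehat\theta-y)$ gives $\|\widehat\theta-y\|_\infty\le c\lambda$. $\square$

### A.7 Proof of Theorem 4

**Upper bound.** Edges with $\|y_u-y_v\|_\infty>2\lambda$ are cut by every feasible vector. Delete them, and let $\mathrm{OPT}'$ be the optimum on the remaining graph.

Coordinatewise rounding, as in Lemma 1, shows that some choice among $2^p$ grid points per site cuts at most $\mathrm{OPT}'$ edges. Minimizing the number of cut edges subject to explicit label lists has a polynomial-time $2$-approximation [7]. We thus obtain $\theta'$ within $2\lambda$ of $y$ that cuts at most $2\,\mathrm{OPT}'$ edges. Along each remaining edge, $\|\theta'_u-\theta'_v\|_2\le6\lambda\sqrt p$.

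We merge nearby values using the rounding of [21]. Let
$$
\rho(z)=\prod_{i=1}^p r^{-1}\cos^2\!\big(\pi z_i/(2r)\big)
$$
on $[-r,r]^p$, and zero elsewhere. This density has Fisher information $(\pi/r)^2I$. By Cauchy–Schwarz, its translates by $z$ and $z'$ have total variation distance at most $\pi\|z-z'\|_2/(2r)$.

Draw independent pairs $(Z_j,\zeta_j)$, with $Z_j$ uniform on $\bigcup_v(\theta'_v+[-r,r]^p)$ and $\zeta_j$ uniform on $[0,r^{-p}]$. Let $\widehat\theta_v$ be the first $Z_j$ with $\zeta_j<\rho(Z_j-\theta'_v)$. Each site needs at most $n2^p$ draws in expectation. Two sites receive different points with probability at most twice the total variation distance between their densities.

Take $r=24\pi\lambda\sqrt p$. Then $\|\widehat\theta-y\|_\infty\le2\lambda+r\le80\lambda\sqrt p$. Uncut edges remain uncut, and each cut edge remains cut with probability at most $1/4$. By Markov's inequality, at most $\mathrm{OPT}'$ remaining edges are cut with probability at least $1/2$. Repeating a constant number of times, with a polynomial cap on the draws, gives a worst-case polynomial running time.

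**Lower bound.** By [4, 22], there is an absolute $\varepsilon_0>0$ such that it is NP-hard to distinguish a minimum three-terminal cut of size at most $K$ from one larger than $(1+\varepsilon_0)K$.

Let $\lambda=1$ and $M=2p$. Create a shared terminal with observation $z$ for each $z\in\{0,\dots,M+1\}^p$. For every $z\in\{1,\dots,M\}^p$ and $\sigma_1,\sigma_2,\sigma_3\in\{\pm1\}^p$, add a copy of the given instance with terminals $z+\sigma_1,z+\sigma_2,z+\sigma_3$. Its other vertices have observation $z$. For fixed $p$, the number of copies is constant.

If the minimum cut is at most $K$, give each terminal its own observation as its value, and give every other vertex the value of its terminal in that cut. This is feasible at radius $1$ and costs at most $K$ per copy.

Now take any $\theta$ within $c$ of $y$. Each level set $B$ of terminals lies in a box with at most $\ell=\lfloor2c\rfloor+1$ integers per side. Define $(\mathsf Ag)(z)=\mathbb E_\sigma\, g(z+\sigma)$ for uniform $\sigma\in\{\pm1\}^p$.

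In one dimension, on functions supported on $\ell$ consecutive integers, $\mathsf A$ acts as half the adjacency matrix of a path with $\ell+2$ vertices. Its norm there is at most
$$
\cos\frac{\pi}{\ell+3}\le\cos\frac{\pi}{6c}\le e^{-\pi^2/(72c^2)} .
$$
Taking tensor powers, the fraction of copies whose first two terminals have equal values is at most
$$
M^{-p}\sum_B\|\mathsf A\mathbf 1_B\|_2^2\le\Big(\frac{M+2}{M}\Big)^pe^{-\pi^2p/(36c^2)}\le e^{\,1-\pi^2/(36a^2)} .
$$
Choose $a$ so that three times this bound is below $\varepsilon_0/(1+\varepsilon_0)$. Then more than a $1/(1+\varepsilon_0)$ fraction of the copies have three distinct terminal values. If the minimum three-terminal cut exceeds $(1+\varepsilon_0)K$, the average cost per copy exceeds $K$. A $c$-solution therefore distinguishes the two cases. $\square$
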